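# Hard on One Qubit, Easy on Two: High-Precision Training of Re-Uploading Classifiers with Non-Orthogonal Label States

Claude

*Autonomous unpublished manuscript*

## Abstract

A re-uploading classifier is trained to steer each input to the label state of its class. We study the worst-case cost of minimising its fidelity loss, for a scalar input, a fixed angle encoding, $E$ layers and general gates. If two label states are neither equal nor orthogonal, as must happen with three or more classes, training a single qubit to exponentially small error is NP-hard. With one ancilla qubit and the same encoding, training to that precision takes polynomial time and attains a loss at least as low.

Under the exponential time hypothesis (ETH), the separation persists at error $E^{-C}$ for a constant $C$. One qubit then needs time $E^{\Omega(\log E/(\log\log E)^2)}$, even if it may use $E^{0.99}$ extra layers. Conversely, we train one qubit to error $\varepsilon$ in time $2^{O(\log^3(E/\varepsilon))}$ times a polynomial in the size of the data. Under ETH, single-qubit training to error $E^{-C}$ is therefore neither polynomial nor NP-hard. The hardness comes from the choice of roots in quantum signal processing (QSP): one measurement axis cannot see this choice, and a second axis turns it into a constraint satisfaction problem.

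## 1 Introduction

A circuit that encodes a scalar input $E$ times computes trigonometric polynomials of degree $E$ (Schuld et al., 2021). With one observable, a single qubit already computes every such polynomial bounded by one. Poppel et al. (2026) found that this *serial* circuit nevertheless trains far worse than a two-qubit *ancilla* circuit with the same encoding. They related the gap to the *QSP branch*, the choice of one root from each pair in a Fejér–Riesz factorisation. In their experiments, random starts land on badly conditioned branches, and a better start removes the stall.

This leaves a more basic question. Is the missing qubit a problem only for particular optimisers and starts, or can it be a problem for every algorithm?

With one observable it cannot, because all branches have the same loss and we may pick a convenient one. The single-qubit classifier of Pérez-Salinas et al. (2020), however, compares its output with one label state per class. Beyond two classes this requires non-commuting observables, and the loss then depends on the branch. We prove three results for this classifier, with a scalar input, a fixed encoding and the fidelity loss.

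1. **One qubit is hard.** Fix two label states that are neither equal nor orthogonal. Training the serial circuit to exponentially small error is NP-hard (Theorem 4.3). Under ETH, a fixed inverse-polynomial error already requires superpolynomial time, even with $E^{1-\nu}$ extra layers for any fixed $\nu>0$ (Theorem 4.5).
2. **Two qubits are easy.** The ancilla circuit can be trained to error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. So can the serial circuit when the label states are orthogonal (Theorem 5.1). This classifies all fixed label sets (Corollary 5.2).
3. **At inverse-polynomial error, quasi-polynomial time suffices for one qubit.** We give a global training algorithm whose cost grows as $2^{O(\log^3(E/\varepsilon))}$ (Theorem 6.3).

## 2 Related work

*Hardness of training.* Blum and Rivest (1992) showed that training a three-node network is NP-complete when the input dimension grows. Bittel and Kliesch (2021) proved NP-hardness for variational circuits, already on logarithmically many qubits, by writing the instance into the observable and the generators. Here there is one qubit and one input feature, the gates are unrestricted, and the observables are fixed. The instance is written only into the positions of the training inputs.

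*Quantum signal processing.* The description of circuits by polynomials, and the recovery of gates by layer stripping, are standard (Haah, 2019; Laneve, 2023; Motlagh and Wiebe, 2024). Wang et al. (2022) classified the solutions of symmetric QSP by root choices, and Poppel et al. (2026) extended this picture to general gates. Ni et al. (2025) proved that layer stripping is stable under an outerness condition. These works concern the realisation of a given polynomial or the fit of a single observable. We must select the polynomial from data measured along two axes.

*Choosing between conjugate factors.* The link between such choices and subset sums is not new. It appears for root flipping in phase retrieval (Sahinoglou and Cabrera, 1991), and for conjugate Gaussian primes in gate synthesis and Ramanujan graphs (Sardari, 2017; Parzanchevski and Sarnak, 2018). Theorem 4.3 uses this idea. Its new ingredient is a data set with two fixed labels that forces every good circuit into a discrete family. Subset sum is easy at inverse-polynomial precision, so Theorem 4.5 needs a different encoding.

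*Algorithms.* Semidefinite descriptions of circuits of unrestricted width go back to Barnum et al. (2003). Theorem 5.1 combines that viewpoint with spectral factorisation by semidefinite programming (McLean and Woerdeman, 2001), and its ingredients are all known. Theorem 6.3 uses the multipole expansion of Greengard and Rokhlin (1987) inside a dynamic program, in the spirit of Arora (1998).

## 3 Setting

**Definition 3.1 (Circuits).** Let $R_X(x)=e^{-ixX/2}$ and $E\ge1$. The *serial* circuit with $E$ layers prepares
$$\psi(x)=W_ER_X(x)W_{E-1}\cdots R_X(x)W_0|0\rangle,\qquad W_l\in\mathrm{SU}(2).$$
The *ancilla* circuit has the encoding $R_X(x)\otimes I$ and gates $W_l\in\mathrm{SU}(4)$. We write $\rho(x)$ for the state of the readout qubit, which is the second qubit of the ancilla circuit.

**Data and loss.** The data are rational inputs $x_1,\dots,x_n$ and $2\times2$ matrices $0\preceq M_i\preceq I$. The loss is
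$$L=\frac1n\sum_{i=1}^n\operatorname{tr}\big(M_i\rho(x_i)\big).$$
In classification, $M_i=I-|\phi\rangle\langle\phi|$ for the label state $\phi$ of $x_i$, and $L$ is the *fidelity loss*. Label states are fixed in advance and have algebraic entries. Equality of states is up to a phase. General $M_i$ are given with rational entries.

**Training.** To *train to error $\varepsilon$* is to output gates whose loss is within $\varepsilon$ of the minimum for that architecture. The minimum for the serial circuit is $L_E^*$. The number $E$ is given in unary, $\varepsilon\le1/2$, and running times count bit operations.

**Notation.** We put $w=e^{ix}$ and write $\mathbb T$ and $\mathbb D$ for the unit circle and the open unit disc. For vectors and matrices, $|\cdot|$ is the Euclidean (Frobenius) norm.

**Lemma 3.2 (States).** *Let $d=2$ for the serial circuit and $d=4$ for the ancilla circuit.*

*(i) The functions $e^{iEx/2}\psi(x)$ are exactly the polynomials $p\in\mathbb C[w]^d$ of degree $\le E$ with $|p|=1$ on $\mathbb T$.*

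*(ii) Let $\deg p\le E$ and $|p(0)|\ge\tau$, where $0<\tau\le1$. Suppose $\big||p|^2-1\big|\le\varepsilon(\tau/8)^{E+1}$ on $\mathbb T$. Then gates that realise $p$ within $\varepsilon$ can be computed in time polynomial in $E$, $\log(1/\varepsilon\tau)$ and the bit size of $p$.*

This is layer stripping; Appendix A.1 recalls the argument. By (i), $L_E^*$ does not increase with $E$.

## 4 On one qubit, choosing the branch is hard

Throughout this section, fix label states with $0<|\langle\phi_0|\phi_1\rangle|<1$. The last gate absorbs a change of basis, so we may take
$$\phi_0=(1,0),\qquad\phi_1=(\cos\vartheta,\sin\vartheta),\qquad0<\vartheta<\pi/2.$$
For $E=2N$, a serial state is a pair $\psi=(a,b)$ of complex trigonometric polynomials of degree $\le N$ with $|a|^2+|b|^2=1$. An input of class 0 costs $|b|^2$, and an input of class 1 costs $|a\sin\vartheta-b\cos\vartheta|^2$.

### 4.1 From training to signs

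We perturb data that the state $(\cos Nx,\sin Nx)$ fits exactly. For $N\ge2$ and $0\le j<2N$, put
$$u_j=\pi j/N,\qquad v_j=\pi(j+\tfrac12)/N.$$
These are the zeros of $\sin Nx$ and of $\cos Nx$.

**Definition 4.1 (Sign instance).** A sign instance consists of weights $m_j\in[0,1]$ and a non-empty set $Y\subset[0,2\pi)$ of *test points*, each with $Ny\equiv\vartheta\pmod\pi$. For $\sigma\in\{\pm1\}^{2N}$ let
$$R_\sigma(x)=\sum_j\sigma_jm_j\cot\frac{x-v_j}2,\qquad
\Delta_k=\min_{\sigma,\,c}\ \max_{y\in Y}|R_\sigma(y)-c(y)|,$$
where $c$ ranges over real trigonometric polynomials of degree $\le2k$.

**The data set.** Given a sign instance and $\mu>0$, put
$$S(x)=\sum_jm_j^2\cot\frac{x-v_j}2,$$
and let $\tilde x$ denote a rational number within $\mu^4$ of $x-\mu^2S(x)$. The inputs of class 0 are the $\tilde u_j$. The inputs of class 1 are the $\tilde y$ with $y\in Y$.

**Proposition 4.2 (Training selects signs).** *There is an integer $C_0\ge1$, depending only on $\vartheta$, such that the following hold for $\mu\le N^{-C_0}$.*

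*(i) If $\Delta_0\le\mu^2$, then $L^*_{2N}\le N^{C_0}\mu^6$.*

*(ii) Let $k\ge0$, and suppose $Y$ contains a set of at least $4k+1$ points equally spaced around the circle. If $L^*_{2N+2k}\le\mu^5$, then $\Delta_k\le N^{C_0}\mu^{1/4}$.*

*Proof sketch.* Take $k=0$. Class 0 determines $b$ up to a scalar, and one input of class 1 determines the modulus of that scalar. This fixes $|a|$, so only the branch of $a$ remains free. To first order the roots of $a$ are $v_j-2i\mu\sigma_jm_j$, and the phase of $a/b$ at a test point is $\mu R_\sigma$ plus a constant. Class 1 requires this phase to vanish. Full proof: Appendix A.2. ∎

### 4.2 Exponentially small error

**Theorem 4.3 (NP-hardness).** *Fix two label states that are neither equal nor orthogonal. Given $E$, a set of $E+2$ labelled scalar inputs, and $\varepsilon>0$ in binary, it is NP-hard to distinguish $L_E^*\le\varepsilon$ from $L_E^*>2^E\varepsilon$.*

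*Proof.* We reduce from Partition (Karp, 1972): given positive integers $t_j$, decide whether some signed sum $\sum\pm t_j$ vanishes. Pad the list with zeros to length $2N\ge4$, and let $T=\max t_j$. Put
$$y=\vartheta/N,\qquad Y=\{y,y+\pi\},\qquad m_j=t_j|\sin(y-v_j)|/T.$$
Since $\cot\theta-\cot(\theta+\pi/2)=2/\sin2\theta$,
$$\Delta_0=\tfrac12\min_\sigma|R_\sigma(y)-R_\sigma(y+\pi)|=\frac1T\min\Big|\sum_j\pm t_j\Big|.$$
Take $E=2N$, $\mu=(2^NN^{C_0}T)^{-4}$ and $\varepsilon=N^{C_0}\mu^6$. The data can be computed in polynomial time.

If a partition exists, then $\Delta_0=0$ and $L_E^*\le\varepsilon$. Otherwise $\Delta_0\ge1/T>N^{C_0}\mu^{1/4}$, and so $L_E^*>\mu^5\ge2^E\varepsilon$. ∎

A second input feature can play the role of the second measurement axis.

**Corollary 4.4 (Two features, one observable).** *Let one qubit encode $x$ in $E$ layers and then $x'$ in one layer, with general gates and output $f=\langle Z\rangle$. For labels $\ell_i=\pm1$, it is NP-hard to minimise the mean of $\frac12(1-\ell_if(x_i,x_i'))$ to an error given in binary.*

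The proof is in Appendix A.3.

### 4.3 Inverse-polynomial error

Exponentially small differences in loss cannot be resolved with polynomially many measurements. The next theorem concerns differences that can. We use ETH in the following equivalent form: for some $c_0>0$, 3-SAT with $m$ clauses cannot be decided in time $O(2^{c_0m})$ (Impagliazzo et al., 2001).

**Theorem 4.5 (Lower bound under ETH).** *Assume ETH. Fix two label states that are neither equal nor orthogonal, and fix $0<\nu<1$. There are $C,c>0$ such that no deterministic algorithm with running time*
$$O\big(E^{\,c\log E/(\log\log E)^2}\big)$$
*solves the following problem. Given $E$ and at most $2E$ labelled scalar inputs of $O(\log E)$ bits each, output a serial circuit with at most $E+E^{1-\nu}$ layers and loss at most $L_E^*+E^{-C}$.*

*Proof sketch.* Take $p=\Theta(\sqrt m)$ clusters of roots. Their signs specify an integer-valued polynomial $g$ of degree $<p$, and the phase they produce at a site $s$ is a known multiple of $g(s)$. We store the Boolean variables in the $p^2$ residues $g(t)\bmod q$, for $p$ points $t$ and $p$ primes $q$.

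By the Chinese remainder theorem, one value $g(s)$ reveals all variables of a clause. A cluster of roots at $s$ checks that clause. All numbers have $O(p\log p)$ bits, so we can take $\log E=\Theta(\sqrt m\log m)$. Full proof: Appendix A.4. ∎

## 5 On two qubits, training is convex

**Theorem 5.1 (Polynomial-time cases).** *For scalar inputs, the following tasks can be done in time polynomial in the input size and $\log(1/\varepsilon)$.*

*(i) Train the ancilla circuit to error $\varepsilon$, for arbitrary $M_i$. The resulting loss is at most $L_E^*+\varepsilon$.*

*(ii) Train the serial circuit to error $\varepsilon$, if the label states are pairwise equal or orthogonal.*

*Proof sketch.* Consider the trigonometric polynomials $\rho$ of degree $\le E$ whose values are density matrices. The loss is linear on this convex set. The matrix Fejér–Riesz theorem gives $\rho=\Psi\Psi^\dagger$ with a $2\times2$ polynomial $\Psi$, and the four entries of $\Psi$ form a state of the ancilla circuit. For orthogonal labels, only the diagonal of $\rho$ matters, and its two entries can be factorised separately. Full proof: Appendix A.5. ∎

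**Corollary 5.2 (All label sets).** *Fix a finite set of label states, and let the error be given in binary. Training the serial classifier on scalar inputs takes polynomial time if the states are pairwise equal or orthogonal, and is NP-hard otherwise. In particular, it is NP-hard for any three or more distinct label states.*

*Proof.* Combine Theorems 4.3 and 5.1. Three qubit states cannot be pairwise orthogonal. ∎

## 6 A quasi-polynomial algorithm for one qubit

The loss and the constraint $|\psi|=1$ both involve one point of the circle at a time. Different points interact only through the degree bound, and that interaction can be compressed.

**Lemma 6.1 (Sweep).** *Fix $d$. Let $\Gamma\ge2$, $0<\tau<1$ and $\Lambda=\log(E\Gamma/\tau)$. Suppose we are given roots of unity $w_i$ and polynomial-time computable costs $c_i$ on $\mathbb Q(i)^d$, with values in $\mathbb Q\cup\{\infty\}$. There is a finite family $\mathcal F\subset\mathbb C[w]^d$ of polynomials of degree $\le E$ with the following properties.*

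*(i) Every polynomial of degree $\le E$ that is bounded by $\Gamma$ on $\mathbb T$ is uniformly within $\tau$ of a member of $\mathcal F$.*

*(ii) Each $F\in\mathcal F$ has designated values $\tilde F_i$ with $|\tilde F_i-F(w_i)|\le\tau$, and $\sum_ic_i(\tilde F_i)$ can be minimised over $\mathcal F$ in time $2^{O(\Lambda^3)}$ times a polynomial in the input size.*

*Proof sketch.* Sweep around the circle. The rest of the polynomial acts on the current position through $O(\Lambda)$ arcs. Each arc is summarised by $O(\Lambda)$ moments of $O(\Lambda)$ bits. Full proof: Appendix A.6. ∎

A sweep enforces unitarity only approximately, while Lemma 3.2(ii) needs exponential accuracy. We therefore search among polynomials whose defect can be repaired. The next proposition shows that this restriction loses almost nothing.

The *transfer matrix* of a serial circuit is $U^0(w)=e^{iEx/2}W_ER_X(x)\cdots R_X(x)W_0$. It has degree $\le E$, is unitary on $\mathbb T$, and has determinant $w^E$.

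**Proposition 6.2 (Perturbing away from zero).** *Let $U^0$ be a transfer matrix, $0<\gamma\le1/4$ and $\delta>0$. There is a $2\times2$ polynomial $U$ of degree $\le E$ such that*
$$|U-U^0|\le\gamma\ \text{ on }\mathbb T,\qquad
|\det U\bmod w^E|\le\delta\ \text{ on }\mathbb T,\qquad
|U|\ge c_1\gamma^4/E^4\ \text{ on }\overline{\mathbb D}.$$
*The constant $c_1>0$ is absolute.*

*Proof sketch.* We maximise a bounded energy of $|U|^{1/4}$, less a quadratic penalty, on a level set of $\det U\bmod w^E$. If $|U|$ were very small somewhere, the energy would have a large Laplacian in a tangent direction. This is impossible at a maximum. Full proof: Appendix A.7. ∎

**Theorem 6.3 (Quasi-polynomial training).** *For scalar inputs and arbitrary $M_i$, the serial circuit can be trained to error $\varepsilon$ in deterministic time $2^{O(\log^3(E/\varepsilon))}$ times a polynomial in the input size.*

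*Proof sketch.* By Proposition 6.2 and the corona theorem, some near-optimal $U$ has a certificate of polynomial magnitude that its determinant can be corrected. The sweep searches for $U$ and the certificate together. A contraction then corrects the determinant, and stripping gives the gates. Full proof: Appendix A.8. ∎

**Corollary 6.4 (Intermediate complexity).** *Assume ETH, and fix two label states that are neither equal nor orthogonal. For every sufficiently large constant $C$, training the serial classifier on scalar inputs to error $E^{-C}$ is neither solvable in polynomial time nor NP-hard under polynomial-time reductions.*

*Proof.* The first claim follows from Theorem 4.5. NP-hardness together with Theorem 6.3 would decide 3-SAT in quasi-polynomial time. ∎

## 7 Discussion and limitations

*Would a better start help?* Poppel et al. (2026) remove their stall by starting near the no-flip point, where the middle gates commute with the encoding. The state $(\cos Nx,\sin Nx)$ belongs to such a circuit. In the instances of Theorem 4.3, every state of loss at most $\mu^5$ is already exponentially close to it, up to a global phase (Appendix A.2). The difficulty lies in choosing among the nearby branches.

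*Limitations.* The lower bounds concern worst-case data and small errors. They say nothing about typical data, constant error or the number of misclassified inputs. They do not cover trainable input weights, and they leave open whether a constant factor more depth makes one qubit efficiently trainable.

With non-orthogonal labels, the two circuits share their spectrum but the ancilla circuit has a larger model class. Our results therefore do not explain the gradient-descent gap measured for a single observable. Theorem 5.1 uses convex optimisation and makes no claim about gradient descent. Finally, the power of the logarithm is $2-o(1)$ in Theorem 4.5 and $3$ in Theorem 6.3, and we do not know the correct value.

## 8 Conclusion

For scalar inputs and a fixed encoding, one additional qubit changes the worst-case complexity of high-precision training. When two label states are neither equal nor orthogonal, the serial circuit must select a QSP branch, and this selection is NP-hard. An ancilla makes the set of readout states convex. At a sufficiently small inverse-polynomial error the separation remains under ETH, and it is quasi-polynomial in size.

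## A Proofs

The proofs follow the order of the main text. We use Bernstein's inequality freely: a trigonometric polynomial $t$ of degree $\le l$ satisfies $\|t'\|_\infty\le l\|t\|_\infty$. For $l\ge1$ it implies that $\|t\|_\infty$ is at most twice the maximum of $|t|$ on $8l$ equally spaced points.

### A.1 Proof of Lemma 3.2

Moving the gates through the circuit gives
$$e^{iEx/2}\psi=\prod_{l=1}^E(I-P_l+wP_l)\,v.$$
Here $v$ is an arbitrary unit vector and the $P_l$ are arbitrary orthogonal projections of rank $d/2$. Such a product has degree $\le E$ and unit norm on $\mathbb T$.

Conversely, let $p=\sum p_lw^l$ have unit norm on $\mathbb T$. The top Fourier coefficient of $|p|^2$ gives $p_0\perp p_E$. Choose $P$ of rank $d/2$ with $Pp_0=0$ and $Pp_E=p_E$. Then $(I-P+w^{-1}P)p$ has degree $\le E-1$ and unit norm, and induction proves (i).

The new constant coefficient is $p_0+Pp_1$, which is no shorter than $p_0$. If $|p|^2$ is within $\delta$ of one, then $|\langle p_0|p_E\rangle|\le\delta$. Changing $p_E$ by at most $\delta/\tau$ restores orthogonality and increases the defect to at most $5\delta/\tau$. Under the hypothesis of (ii), these changes and the final normalisation sum to less than $\varepsilon/2$. The same estimate controls rounding, so $O(E\log(8/\tau)+\log(1/\varepsilon))$ bits per step suffice. ∎

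### A.2 Proof of Proposition 4.2

Write $O^*(t)$ for a quantity bounded by $N^{C'}t$, uniformly in $x$, where $C'$ depends only on $\vartheta$. We choose $C_0$ last, large compared with all these exponents.

**Division.** The function $\cos Nx\cot\frac{x-v_j}2$ is a trigonometric polynomial of degree $N$, bounded by $2N$. It equals $-2N\sin Nv_j$ at $v_j$ and vanishes at the other $v_i$. Hence every trigonometric polynomial $t$ of degree $\le N+l$, with $0\le l\le2N$, has a unique expansion
$$t=\cos Nx\Big[A(x)+\sum_jr_j\cot\frac{x-v_j}2\Big],\qquad\deg A\le l,\qquad|r_j|=\frac{|t(v_j)|}{2N}.\tag{1}$$
The coefficients of a quotient by $\cos Nx$ are twice alternating sums of those of the dividend, so $A=O^*(\|t\|_\infty)$. If $t$ is real, so are $A$ and the $r_j$. The same statements hold with $\sin Nx$ and the $u_j$.

**The reference polynomial.** Put $\beta=N\cos Nx\,S(x)$ and $B=\sin Nx+\mu^2\beta$. Both are real and have degree $\le N$. The $u_j$ and the test points are at distance at least $(\pi/2-\vartheta)/N$ from every $v_i$, so $S=O^*(1)$ at these points. Taylor's formula gives
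$$B(\tilde x)=\sin Nx+O^*(\mu^4)\qquad\text{for }x\in\{u_j\}\cup Y.\tag{2}$$
Since $\beta(v_j)=-2N^2m_j^2\sin Nv_j$, we also have
$$1-B(v_j)^2=4N^2m_j^2\mu^2+O^*(\mu^4).\tag{3}$$

**Part (i).** Choose $\sigma$ and a constant $c$ with $|R_\sigma-c|\le\mu^2$ on $Y$. Then $c=O^*(1)$. Put $\alpha=\cos Nx\,(R_\sigma-c)$.

The polynomial $\alpha^2+2\beta\sin Nx$ vanishes at every $v_j$. By (1) it equals $-2\zeta\cos Nx$ for a real $\zeta=O^*(1)$ of degree $\le N$. The pair
$$a=\cos Nx+i\mu\alpha+\mu^2\zeta,\qquad b=B$$
therefore satisfies $|a|^2+|b|^2=1+e$, with $e=\mu^4(\beta^2+\zeta^2)$.

To remove $e$, we keep $a+ib$ and change $a-ib$. Write $e^{iNx}(a-ib)=1+h$, where $h=O^*(\mu)$ is a polynomial in $w$ of degree $\le2N$. Since $2(|a|^2+|b|^2)=|a+ib|^2+|a-ib|^2$, it suffices to replace $h$ by $h+g$, where
$$2\operatorname{Re}g=-2e-2\operatorname{Re}(\bar hg)-|g|^2.$$
A real trigonometric polynomial of degree $\le2N$ equals $2\operatorname{Re}g$ for exactly one polynomial $g$ of degree $\le2N$ with $g(0)$ real. The displayed equation is thus a fixed-point problem. It is a contraction on a ball of radius $O^*(\mu^4)$ in the $\ell^1$ norm of the coefficients. We obtain an exact state within $O^*(\mu^4)$ of $(a,b)$, which we again call $(a,b)$.

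By (2), $b(\tilde u_j)=O^*(\mu^4)$ and $b(\tilde y)=\sin Ny+O^*(\mu^4)$. The choice of $\sigma$ gives $\operatorname{Im}a(\tilde y)=O^*(\mu^3)$. The real part of $a(\tilde y)$ is close to $\cos Ny=\pm\cos\vartheta\ne0$, so normalisation gives $\operatorname{Re}a(\tilde y)=\cos Ny+O^*(\mu^4)$. Hence
$$a(\tilde y)\sin\vartheta-b(\tilde y)\cos\vartheta=\sin(\vartheta-Ny)+O^*(\mu^3)=O^*(\mu^3),$$
and the loss is $O^*(\mu^6)$.

**Part (ii).** Since $4k+1\le|Y|\le2N$, we have $2k<N$. Let $(a,b)$ be a state of degree $\le N+k$ with loss at most $\mu^5$. Put $\eta=\mu^{5/2}$. There are at most $4N$ inputs, so each has cost $O^*(\eta^2)$.

*Step 1: class 0 determines $b$ up to a factor of degree $k$.* Consider the linear map
$$(G,r)\mapsto BG+t_r,\qquad t_r=\sin Nx\sum_jr_j\cot\frac{x-u_j}2,\qquad\deg G\le k.$$
By the sine version of (1), it is an $O^*(\mu^2)$ perturbation of a bijection whose inverse has norm $O^*(1)$. So $b=BG+t_r$ with $G=O^*(1)$.

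By (2) and the class-0 costs, $t_r(\tilde u_j)=O^*(\eta)$. Therefore
$$\|t_r\|_\infty=O^*\big(\max_j|t_r(u_j)|\big)=O^*\big(\eta+\mu^2\|t_r\|_\infty\big),$$
which gives $b=BG+O^*(\eta)$.

*Step 2: class 1 determines the moduli.* At $\tilde y$ the state is within $O^*(\eta)$ of a unit multiple of $\phi_1$. So $|b(\tilde y)|=\sin\vartheta+O^*(\eta)$, and (2) gives $|G(\tilde y)|^2=1+O^*(\eta)$.

The polynomial $|G|^2-1$ has degree $\le2k$. By the discrete Fourier transform, its supremum is $O^*$ of its maximum on the equally spaced test points. Absorbing the shifts $\tilde y-y$ as in Step 1, we find that everywhere
$$|G|^2=1+O^*(\eta),\qquad|a|^2=1-B^2+O^*(\eta).\tag{4}$$

*Step 3: remove the factor.* Expand $a$ as in (1), with $l=k$. By (3) and (4), its coefficients $r_j$ are $O^*(\mu)$. The class-1 costs give
$$a(y)=G(y)\cos Ny+O^*(\mu^2)\qquad(y\in Y).\tag{5}$$
Thus $A-G=O^*(\mu)$ on $Y$, and hence everywhere. The polynomial $\hat a=\bar Ga$ has degree $\le N+2k$ and satisfies
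$$\hat a=\cos Nx+O^*(\mu),\qquad|\hat a|^2=1-B^2+O^*(\eta).$$

*Step 4: read off the signs.* We have
$$2\cos Nx\,\operatorname{Re}(\hat a-\cos Nx)=|\hat a|^2-\cos^2Nx-|\hat a-\cos Nx|^2=O^*(\mu^2).$$
Division by $\cos Nx$, using (1), gives $\operatorname{Re}\hat a(v_j)=O^*(\mu^2)$. Now expand
$$\operatorname{Im}\hat a=\mu\cos Nx\Big[-c(x)+\sum_jr_j'\cot\frac{x-v_j}2\Big],\qquad\deg c\le2k.$$
By (3), $\mu^2r_j'^{\,2}=\mu^2m_j^2+O^*(\eta)$. Hence $r_j'=\sigma_jm_j+O^*(\mu^{1/4})$ for suitable signs $\sigma_j$. By (5), $\operatorname{Im}\hat a(y)=O^*(\mu^2)$ on $Y$. Therefore $R_\sigma(y)-c(y)=O^*(\mu^{1/4})$ on $Y$. ∎

### A.3 Proof of Corollary 4.4

Take an instance of Theorem 4.3 with $\vartheta=\pi/4$. Give the inputs of class 0 the second feature $x'=0$, and those of class 1 the second feature $x'=\pi/2$. Label all of them $+1$. Add the input $(\tilde u_0,\pi)$ with label $-1$, and let $L'$ be the new minimum.

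Write $\chi=W_{E+1}^\dagger|0\rangle$ and $\phi(x')=R_X(-x')\chi$. Then $(1+f)/2=|\langle\phi(x')|\psi(x)\rangle|^2$, and
$$|\langle\phi(0)|\phi(x')\rangle|^2=\cos^2(x'/2)+\langle\chi|X|\chi\rangle^2\sin^2(x'/2).$$
If $\langle\chi|X|\chi\rangle=0$, then $\phi(0)$ and $\phi(\pi/2)$ have overlap $\cos\vartheta$, and the added input costs as much as $(\tilde u_0,0)$. So $L'\le2L_E^*$.

Conversely, at an optimum each input costs at most $\eta^2=(n+1)L'$. The two inputs above $\tilde u_0$ force
$$|\langle\chi|X|\chi\rangle|=|\langle\phi(0)|\phi(\pi)\rangle|\le2\eta.$$
Moving $\chi$ by $O(\eta)$ makes this quantity zero and leaves all costs $O(\eta^2)$. So $L_E^*=O(nL')$. For large $E$, the gap $2^E$ absorbs both factors. ∎

### A.4 Proof of Theorem 4.5

We assume throughout that the number $m$ of clauses is large.

**Lemma A.1 (A formula in one polynomial).** *From a 3-CNF formula with $m$ clauses, one can compute in polynomial time:*

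- *an integer $p=\Theta(\sqrt m)$, defining the source sites $1,\dots,p$;*
- *a set of $O(m)$ integer check sites in $(p,p^{15}]$;*
- *for each site, $O(p\log p)$ rational items of magnitude $2^{O(p\log p)}$.*

*For a choice of signs, let $X_s$ be the signed sum of the items at site $s$. Let $g$ be the polynomial of degree $<p$ with $g(t)=X_t$ at the source sites. Then all $X_s$ and $g(s)$ are integers. The formula is satisfiable if and only if some choice of signs gives $g(s)=X_s$ at every check site.*

*Proof.* *Equations.* For each clause take six fresh variables in $\{\pm1\}$ and the equation
$$\pm\xi_1\pm\xi_2\pm\xi_3+\xi_4+\xi_5-\xi_6=0,$$
where the first three terms are the literals. Link the copies of each Boolean variable in a chain of equations $\xi-\xi'=0$. Link all the variables $\xi_6$ in the same way.

The system is homogeneous, so we may assume $\xi_6=1$. A clause equation can then be completed exactly when its literals are not all $-1$. The system is therefore solvable exactly when the formula is satisfiable. It has $6m$ variables and at most $5m$ equations, and each variable shares an equation with at most seven others.

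*Addresses.* Let $p=\lceil\sqrt{6m}\rceil+8$, and choose $p$ primes in $(p,p^2]$. Assign to each variable $v$ one of these primes, $q_v$, so that variables in a common equation get different primes and no prime is used more than $p$ times. A greedy assignment works: at most seven primes are excluded by neighbours, and at most $6m/p\le p-8$ are full. Choose $t_v\in\{1,\dots,p\}$ so that the pairs $(q_v,t_v)$ are distinct.

For each equation choose a check site $s>p$ with $s\equiv t_v\pmod{q_v}$ for all its variables. The combined modulus is at most $p^{12}$, so the check sites can be distinct and at most $p^{15}$.

*Items.* For a power of two $Z$, the signed sums of the list $\mathcal I(Z)=(\frac12,\frac12,1,2,\dots,Z/2)$ are exactly the integers in $[-Z,Z]$. Give each source site the list $\mathcal I(Z_0)$, where $Z_0$ is the least power of two with $Z_0\ge p^{2p}$.

The polynomial $g$ takes integer values at $p$ consecutive integers. It is therefore integer-valued, and $(p-1)!\,g$ has integer coefficients. Since $q_v>p$,
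$$s\equiv t_v\pmod{q_v}\quad\Longrightarrow\quad g(s)\equiv g(t_v)\pmod{q_v}.\tag{6}$$
By Lagrange's formula, there is a power of two $Z=2^{O(p\log p)}$ with $|g(s)|\le Z-6$ at all check sites, for all signs.

Consider an equation $\sum_v\chi_v\xi_v=0$, with $\chi_v=\pm1$, and let $q$ be the product of its primes. Choose $e_v\in[0,q)$ congruent to $1$ modulo $q_v$ and to $0$ modulo the other primes of the equation. Give its site the items $e_v+3qZ\chi_v$ and the list $q\,\mathcal I(Z)$. The signed sums at this site are
$$X_s=\sum_v\xi_ve_v+3qZ\sum_v\chi_v\xi_v+qz,\qquad\xi_v=\pm1,\quad z\in\mathbb Z,\quad|z|\le Z.$$

*Correctness.* If $X_s=g(s)$, then $3qZ\,|\sum\chi_v\xi_v|\le(Z-6)+6q+qZ\le2qZ$. So the signs $\xi_v$ at this site satisfy its equation. By (6), $\xi_v\equiv g(t_v)\pmod{q_v}$, so different sites agree on each variable.

Conversely, suppose the system has a solution $\xi$. By the Chinese remainder theorem, choose source values in $[0,Z_0]$ with $g(t_v)\equiv\xi_v\pmod{q_v}$ for all $v$. At a check site, (6) gives $g(s)-\sum\xi_ve_v=qz$ for an integer $z$ with $|z|\le Z$. So $X_s=g(s)$ is attainable. ∎

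**Placing the sites.** Let $\omega(s)=\prod_{t=1}^p(s-t)$. Choose an integer $H=2^{\Theta(p\log p)}$ that bounds twice the total number of items, their magnitudes, all check sites $s$, and the values $|\omega(s)|$ at those sites. Put
$$k=H^{\lceil13/\nu\rceil},\qquad N=16kH^{12},\qquad E=2N,\qquad\mu=N^{-4C_0-4}.$$
Then $2k\ge E^{1-\nu}$ and $\log E=\Theta(p\log p)$.

Add *anchor sites* $(2l+1)H^6$ for $0\le l<16k$. Site $s$ owns the indices $j$ with $H^6s\le j<H^6s+H$. Each check site and each anchor site has the test point $y_s=(\pi H^6s+\vartheta)/N$. The $16k$ anchor test points are equally spaced.

Define
$$\kappa_{sj}=\frac{\pi H^6}{2N}\cot\frac{y_s-v_j}2.$$
For $0<|z|\le\pi/2$ we have $\cot z=1/z+O(1)$ and $|\cot z|\le1/|z|$. If $j$ belongs to site $s'$, it follows that:

- $|\kappa_{sj}|\ge H^5/2$ when $s=s'$;
- $\kappa_{sj}=1/(s-s')+O(H^{-5})$ when $s\ne s'$ and $s,s'\le H$;
- $|\kappa_{sj}|\le2/\operatorname{dist}(s,s')$ when $s\ne s'$, with distance measured modulo $2N/H^6$.

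We specify real numbers $r_j$ and set $m_j=\pi H^6|r_j|/(2N)$. After absorbing the sign of $r_j$ into $\sigma_j$, we have $R_\sigma(y_s)=\sum_j\sigma_jr_j\kappa_{sj}$. Each item takes its own index at its site, and unused indices have $r_j=0$.

- An item $e$ at a source site $t$ has $r_j=e/\omega'(t)$.
- An item $e$ at a check site $s$ has $r_j=-e/(\omega(s)\kappa_{sj})$.
- Each check or anchor site $s$ also has *tuning items* $r_j=\theta_i/(2\kappa_{sj})$ for $0\le i<I$. Here $\theta_i=H^{-2}(2/3)^i$, and $I=O(\log N)$ is the first index with $\theta_I\le\mu^2$.

All weights are at most one. Lagrange's formula reads
$$\frac{g(s)}{\omega(s)}=\sum_{t=1}^p\frac{X_t}{\omega'(t)(s-t)}.$$
Hence the items other than the tuning items contribute
$$\frac{g(s)-X_s}{\omega(s)}+O(H^{-3})\ \text{ at a check site},\qquad O(H^{-3})\ \text{ at an anchor}.\tag{7}$$

The $i$-th tuning item of $s$ contributes $\pm\theta_i/2$ at $y_s$. The $i$-th tuning items of all other sites together contribute at most
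$$\theta_iH^{-5}\sum_{s'\ne s}\frac2{\operatorname{dist}(s,s')}=O(\theta_iH^{-5}\log N)\le\theta_i/6.$$
For any signs, all tuning items together thus contribute at most $\frac23\sum_i\theta_i\le2H^{-2}$.

**Satisfiable formulas.** Choose the signs given by Lemma A.1. By (7), the sum at each test point has modulus at most $\theta_0$ before tuning. In round $i$, choose the $i$-th tuning sign of each site to oppose its current sum. A bound $\theta_i$ then becomes $\theta_i/2+\theta_i/6=\theta_{i+1}$. Hence $\Delta_0\le\mu^2$, and Proposition 4.2(i) gives $L_E^*\le\mu^5/4$.

**Unsatisfiable formulas.** For every choice of signs, some check site has $|g(s)-X_s|\ge1$. There $|R_\sigma(y_s)|\ge H^{-1}-3H^{-2}$, while $|R_\sigma|\le3H^{-2}$ at all anchors.

Suppose $|R_\sigma-c|\le H^{-2}$ on $Y$ with $\deg c\le2k$. Then $|c|\le4H^{-2}$ at the $16k$ anchors, so $|c|\le8H^{-2}$ everywhere. This contradicts the bound at the check site. Hence $\Delta_k>H^{-2}>N^{C_0}\mu^{1/4}$, and Proposition 4.2(ii) gives $L^*_{E+2k}>\mu^5$.

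**Running time.** Choose the constant $C$ so that $E^{-C}\le\mu^5/4$. An algorithm as in the theorem returns a circuit with loss at most $\mu^5/2$ in the first case, and above $\mu^5$ in the second. Evaluating this loss decides the formula.

The data set has at most $2E$ inputs of $O(\log E)$ bits. Building it and evaluating the loss take time $E^{O(1)}=2^{o(m)}$. Finally, $(\log E/\log\log E)^2=\Theta(m)$, so a sufficiently small $c$ contradicts ETH. ∎

### A.5 Proof of Theorem 5.1

We use two published results.

- *Matrix Fejér–Riesz theorem* (see Dritschel and Rovnyak, 2010). A positive definite matrix trigonometric polynomial of degree $\le E$ equals $\Psi\Psi^\dagger$ on $\mathbb T$. Here $\Psi$ is a square polynomial of degree $\le E$, invertible on $\overline{\mathbb D}$, with $\Psi(0)\succ0$.
- *Semidefinite programming* (see de Klerk and Vallentin, 2016). Suppose a rational feasible point is known, and the feasible set lies between balls of radii $r$ and $R$ about it, within the affine constraint space. Then a rational feasible $\delta$-optimal point can be found in time polynomial in the bit size of the data, $\log(R/r)$ and $\log(1/\delta)$.

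Algebraic entries of the $M_i$ are first rounded, at a cost of $\varepsilon/8$ in the error.

**Optimising the readout state.** Let $K=(K_{jl})_{0\le j,l\le E}$ be a positive semidefinite matrix with $2\times2$ blocks, and put $\rho_K=\sum K_{jl}w^{j-l}$. Impose the linear constraint $\operatorname{tr}\rho_K\equiv1$. The readout state of every serial or ancilla circuit has this form.

The feasible set has $\operatorname{tr}K=1$ and contains $I/(2E+2)$. Minimise $L$ over it within $\varepsilon/4$, and mix in the point $I/(2E+2)$ with weight $\varepsilon/4$. This gives a matrix $K\succeq\varepsilon I/(8E+8)$. Its state $\rho$ satisfies $\rho\succeq\lambda I$ with $\lambda=\varepsilon/8$, and its loss is within $\varepsilon/2$ of the minimum.

**Factorising.** Let $\Psi=\sum\Psi_jw^j$ be the factor of $\rho$. The maximum principle for $\Psi^{-1}$ gives $\Psi_0^2\succeq\lambda I$. Maximise $\operatorname{tr}K_{00}$ within $\delta$, subject to $K\succeq0$ and $\rho_K=\rho$. The previous step supplies a strictly feasible point.

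Write the result as $K_{jl}=F_jF_l^\dagger$, and put $\Theta=\Psi^{-1}\sum F_jw^j=\sum\Theta_jw^j$. This function is analytic on $\overline{\mathbb D}$, with $\Theta\Theta^\dagger=I$ on $\mathbb T$. Since $(\Psi_j\Psi_l^\dagger)$ is feasible, Parseval's identity gives
$$\delta\ge\operatorname{tr}\Psi_0^2-\operatorname{tr}K_{00}=\operatorname{tr}\big[\Psi_0(I-\Theta_0\Theta_0^\dagger)\Psi_0\big]\ge\lambda\sum_{j\ge1}|\Theta_j|^2.$$
It follows that $K_{j0}=\Psi_j\Psi_0+O(\sqrt{\delta/\lambda})$. Thus $K_{j0}K_{00}^{-1/2}$ yields $\Psi_j$ to any polynomial number of bits in polynomial time.

The four entries of $\Psi$ form a unit vector on $\mathbb T$ whose reduced state is $\rho$, and $|\Psi_0|\ge\sqrt\lambda$. Lemma 3.2(ii) gives the gates, which proves (i).

For (ii), use a basis containing the label states. The loss then depends only on the diagonal of $\rho$. The same factorisation with scalar blocks gives $\rho_{00}=|a|^2$ and $\rho_{11}=|b|^2$. Apply Lemma 3.2(ii) to $(a,b)$. ∎

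### A.6 Proof of Lemma 6.1

**The family.** Put $M=E+1$ and $\omega_j=e^{2\pi ij/M}$. A polynomial of degree $\le E$ is determined by its values at these nodes:
$$F(w)=\frac{w^M-1}M\sum_j\frac{\omega_jF(\omega_j)}{w-\omega_j}.$$
Each cardinal function in this formula is bounded by one on $\mathbb T$. Let $\mathcal F$ consist of the polynomials whose node values have norm at most $2\Gamma$ and lie on a sufficiently fine grid of mesh $2^{-O(\Lambda)}$. This gives (i).

**Moments.** At level $l=1,\dots,\lceil\log_2M\rceil+1$, divide the circle into $2^l$ equal half-open dyadic arcs. A finest arc contains at most one node. Call two arcs of the same level *neighbours* if they are equal or adjacent.

Fix $w\in\mathbb T$. At most three nodes lie in neighbours of its finest arc. For every other node, take the first level at which its arc $J$ is not a neighbour of the arc of $w$. Then $J$ is at most three places from the arc of $w$. The arcs obtained in this way partition the remaining nodes.

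Let $J$ have length $h\le\pi/2$ and midpoint $z_J$, and put $\varrho_J=2\sin(h/4)$. For $\omega_j\in J$,
$$|\omega_j-z_J|\le\varrho_J,\qquad|w-z_J|\ge2\sin(3h/4)\ge2\varrho_J.$$
The geometric series gives
$$\sum_{\omega_j\in J}\frac{\omega_jF(\omega_j)}{w-\omega_j}
=\sum_{t\ge0}\frac{\varrho_J^{\,t}}{(w-z_J)^{t+1}}\,\mathfrak m_{J,t},\qquad
\mathfrak m_{J,t}=\sum_{\omega_j\in J}\omega_j\Big(\frac{\omega_j-z_J}{\varrho_J}\Big)^tF(\omega_j).$$
The $t$-th term is $O(M^2\Gamma2^{-t})$. Keep $O(\Lambda)$ terms, and round each multiplier of $F(\omega_j)$ in $\mathfrak m_{J,t}$ to $O(\Lambda)$ bits.

The rounded moments and their partial sums are then exact numbers of $O(\Lambda)$ bits. Define $\tilde F_i$ by evaluating the truncated expansion at $w_i$ from these moments and the near node values. With suitable constants, its error is at most $\tau$.

**The dynamic program.** Visit the finest arcs in order. At each level, the state stores:

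- claimed moments for the arcs within three places of the current arc;
- claimed moments for the first three and the last three arcs, which handles the wrap-around;
- the partial sums of the moments of the current arc, over the nodes visited so far.

At the finest level, the claim is the node value itself. A claim is chosen when its arc enters the state, and is compared with the partial sums when the sweep leaves that arc. Each arc stays in the state for one unbroken period, which includes all uses of its moments.

Consistent sequences of states therefore correspond exactly to the members of $\mathcal F$. The cost of each $w_i$ is determined by the state at its finest arc. A state has $O(\Lambda^3)$ bits, so a shortest-path computation proves (ii). ∎

### A.7 Proof of Proposition 6.2

We use *Lelong's area inequality* (see Chirka, 1989, §15). Let $U:\overline{\mathbb D}\to\mathbb C^4$ be holomorphic, let $w_0\in\mathbb D$, and suppose $|U-U(w_0)|\ge\eta>0$ on $\mathbb T$. Then
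$$\int_{\{|U-U(w_0)|<\eta\}}|U'|^2\,dA\ge\pi\eta^2.$$

Identify $2\times2$ matrices with $\mathbb C^4$, and write $\|\cdot\|_2$ for the Euclidean norm of the coefficients of a polynomial. Put $U\cdot V=\operatorname{tr}(\operatorname{adj}(U)V)$, so that
$$\det(U+sV)=\det U+s\,U\cdot V+s^2\det V.\tag{8}$$
On polynomials of degree $\le E$, let $\mathcal Q(U)=\det U\bmod w^E$. Let $\operatorname{Res}(U)$ be the resultant of the two entries in the first row, both taken with formal degree $E$. It is a nonzero polynomial in the coefficients. If $\operatorname{Res}(U)\ne0$, then $U(w)$ is never the zero matrix.

Put $r=\gamma/(2\sqrt{E+1})$. Since $\mathcal Q(U^0)=0$, we can choose $U^1$ with $\|U^1-U^0\|_2\le r$, with $|\mathcal Q(U^1)|\le\delta$ on $\mathbb T$, and with $\operatorname{Res}(U^1)\ne0$. Let
$$\mathcal K=\{U:\ \mathcal Q(U)=\mathcal Q(U^1),\ \|U-U^1\|_2\le r\}.$$
Every $U\in\mathcal K$ satisfies the first two conclusions. It also satisfies $1\le|U|\le2$ and $|U'|\le2E$ on $\mathbb T$.

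**Step 1: a maximisation.** For $\operatorname{Res}(U)\ne0$, put
$$\varphi=|U|^{1/4},\qquad\Phi(U)=\int_{\mathbb D}\varphi\,\varphi_{w\bar w}\,dA.$$
The function $\varphi$ is smooth and subharmonic. Green's formula gives $\int\varphi_{w\bar w}\,dA=O(E)$, so $0\le\Phi\le C_1E$ on $\mathcal K$ for an absolute constant $C_1$.

Let $K=(C_1E+2)/r^2$. Choose $\lambda>0$ so small that $\lambda\log|\operatorname{Res}(U)/\operatorname{Res}(U^1)|\le1$ on $\mathcal K$. The function
$$\Phi(U)+\lambda\log|\operatorname{Res}(U)|-K\|U-U^1\|_2^2$$
tends to $-\infty$ as the resultant tends to zero. It therefore attains its maximum on $\mathcal K$ at a point $U$ with $\operatorname{Res}(U)\ne0$. Comparison with $U^1$ shows that $\|U-U^1\|_2<r$.

Since $U(0)\ne0$, some entry of $U$ is invertible modulo $w^E$. Hence $d\mathcal Q$ is onto, and the level set is a complex manifold near $U$. Its tangent vectors are the $V$ of degree $\le E$ with $U\cdot V\equiv0\pmod{w^E}$.

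Restrict the maximised function to a holomorphic curve in this manifold with tangent $V$. Its Laplacian at $U$ is non-positive, and depends on the curve only through $V$. The resultant term is harmonic. Thus
$$\partial_s\partial_{\bar s}\Phi(U+sV)\big|_{s=0}\le K\|V\|_2^2.\tag{9}$$

**Step 2: the Laplacian of the energy.** Let $\|V\|_2=1$, and now write $\varphi=|U(w)+sV(w)|^{1/4}$. Differentiation under the integral gives
$$\partial_s\partial_{\bar s}\Phi=\int_{\mathbb D}\big(\varphi_{s\bar s}\varphi_{w\bar w}+2\operatorname{Re}(\varphi_s\varphi_{\bar sw\bar w})+\varphi\,\varphi_{s\bar sw\bar w}\big)\,dA.$$
Integrate by parts once in the second term and twice in the third. At $s=0$ the boundary integrands are $O(|V|^2|U'|+|V||V'|)$, so
$$\partial_s\partial_{\bar s}\Phi=2\int_{\mathbb D}\big(\varphi_{s\bar s}\varphi_{w\bar w}-|\varphi_{s\bar w}|^2\big)\,dA+O(E).$$
The integrand is the Gram determinant of $V(w)$ and $U'(w)$ with respect to the complex Hessian of $z\mapsto|z|^{1/4}$ at $z=U(w)$. That Hessian is at least $\frac1{64}|z|^{-7/4}I$. Write $|V\wedge U'|^2=|V|^2|U'|^2-|\langle V|U'\rangle|^2$. By (9), every unit tangent vector $V$ satisfies
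$$\int_{\mathbb D}|U|^{-7/2}\,|V\wedge U'|^2\,dA=O(K).\tag{10}$$

**Step 3: four tangent vectors.** Let $u$ be the row of four polynomials with $uV=U\cdot V$. Then $|u|=|U|$. Choose a rank-one orthogonal projection $P$ with $u(0)(I-P)=0$. The row $u(I-P+wP)/w$ is again a polynomial, with the same norm on $\mathbb T$.

Repeating this step $E$ times gives a $4\times4$ polynomial $\Theta$ of degree $\le E$, unitary on $\mathbb T$, and a polynomial row $g$, such that
$$u\Theta=w^Eg,\qquad\det\Theta=w^E,\qquad|g|\le2\ \text{ on }\overline{\mathbb D}.$$
The columns $V_1,\dots,V_4$ of $\Theta$ are therefore unit tangent vectors, and $u=g\operatorname{adj}\Theta$.

For $w\in\mathbb D$, let $1\ge s_1\ge\dots\ge s_4$ be the singular values of $\Theta(w)$. Then $|U|\le2s_1s_2s_3\le2s_2^2$. Projecting the columns of $\Theta$ off one direction removes at most $s_1^2$ from $|\Theta|^2$. Hence
$$\sum_{i=1}^4|V_i\wedge U'|^2\ge s_2^2\,|U'|^2\ge\tfrac12|U|\,|U'|^2.$$
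Summing (10) over the four columns gives
$$\int_{\mathbb D}|U|^{-5/2}\,|U'|^2\,dA=O(K).\tag{11}$$

**Step 4: the minimum of $|U|$.** Let $\eta=|U(w_0)|>0$ be the minimum on $\overline{\mathbb D}$. If $\eta\ge1/2$, we are done. Otherwise Lelong's inequality applies, since $|U|\ge1$ on $\mathbb T$. It shows that the integral in (11) is at least $\pi\eta^2(2\eta)^{-5/2}$. Thus $\eta^{-1/2}=O(K)=O(E^2/\gamma^2)$. ∎

### A.8 Proof of Theorem 6.3

We use the *corona theorem with bounds* (Carleson, 1962; Garnett, 2007, Chapter VIII). If $u_1,\dots,u_4$ are analytic and $\eta\le|u|\le2$ on $\mathbb D$, then $\sum u_ig_i=1$ for analytic functions $g_i$ bounded by $C_2\eta^{-C_2}$. The constant $C_2$ is absolute.

Put $\gamma=c_2\varepsilon^2/E$, with a small absolute constant $c_2$. By Bernstein's inequality, we may replace the points $e^{ix_i}$ by roots of unity while changing every loss by at most $\gamma$.

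**A near-optimal certificate exists.** Apply Proposition 6.2 to an optimal transfer matrix. Apply the corona theorem to the resulting $U$, and truncate the solution modulo $w^E$. This gives polynomials $V$, $h_1$ and $h_2$ of degree $\le E$ with
$$\det U=\mathcal Q(U)+w^Eh_1,\qquad U\cdot V=1+w^Eh_2.$$
The tuple $F=(U,V,h_1,h_2)$ is bounded on $\mathbb T$ by some $\Gamma=(E/\varepsilon)^{O(1)}$. This bound does not depend on how small we make $\mathcal Q(U)$.

Set $\delta=c_2\gamma/(E\Gamma)^4$, and consider the pointwise conditions
$$\begin{gathered}
|U^\dagger U-I|\le6\gamma,\qquad|h_1-1|\le6\gamma,\qquad|V|\le2\Gamma,\\
|\det U-w^Eh_1|\le\delta,\qquad|U\cdot V-1-w^Eh_2|\le\delta.
\end{gathered}\tag{12}$$
If we take $|\mathcal Q(U)|\le\delta/2$, our tuple satisfies them on $\mathbb T$ with every right-hand side halved.

**The search.** Apply Lemma 6.1 with $d=10$ and $\tau=c_2\delta/\Gamma$. At each of $16E$ equally spaced points, charge infinite cost if (12) fails. At the $i$-th input, charge $\langle p|M_i|p\rangle/n$, where $p$ is the first column of $U$. The slack in (12) allows these costs to be evaluated in finite precision.

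The sweep has $\Lambda=O(\log(E/\varepsilon))$. It returns a tuple, again called $(U,V,h_1,h_2)$, whose first column has loss at most $L_E^*+O(\gamma)$. The expressions in (12) have degree $\le2E$. By Bernstein's inequality, the returned tuple satisfies (12) on all of $\mathbb T$, with the right-hand sides tripled.

**Correcting the determinant.** Work in the algebra $\mathbb C[w]/(w^E)$, with the $\ell^1$ norm of the coefficients. There $\det U$ and $1-U\cdot V$ have norm $O(\sqrt E\delta)$, and $\det V$ has norm $O(\sqrt E\Gamma^2)$. The map
$$\lambda\mapsto-\det U+\lambda(1-U\cdot V)-\lambda^2\det V$$
is therefore a contraction, with constant at most $1/2$, on a ball of radius $O(\sqrt E\delta)$.

For its fixed point $\lambda$, put $\tilde U=U+(\lambda V\bmod w^E)$. Then $|\tilde U-U|=O(E\Gamma\delta)$. By (8), $\det\tilde U=w^Eh$ for a polynomial $h$. We have $|h-1|=O(\gamma)$ on $\mathbb T$, and hence on $\overline{\mathbb D}$.

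**Extracting the gates.** The matrix $\tilde U(0)$ is singular. Choose a rank-one orthogonal projection $P$ with $P\tilde U(0)=0$, and multiply on the left by $I-P+w^{-1}P$. The result is a polynomial, and its determinant has lost one factor $w$. After $E$ steps,
$$\tilde U=\prod_{l=1}^E(I-P_l+wP_l)\cdot G,\qquad\deg G\le E,\qquad\det G=h.$$
Both $G$ and $G^{-1}$ are analytic on $\overline{\mathbb D}$. Both have operator norm at most $1+O(\gamma)$ on $\mathbb T$, and hence at $0$. So $G(0)$ is within $O(\gamma)$ of a unitary matrix $G_*$.

Parseval's identity then gives $\sum_{l\ge1}|G_l|^2=O(\gamma)$ for the coefficients of $G$. Thus $|G-G_*|=O(\sqrt{E\gamma})$ on $\mathbb T$. The first column of $\prod(I-P_l+wP_l)\,G_*$ is a serial state, and its loss is at most $L_E^*+O(\sqrt{E\gamma})\le L_E^*+\varepsilon/2$.

**Precision.** The last condition in (12) and the maximum principle give $U(0)\cdot V(0)=1+O(\delta)$. Hence $|\tilde U(0)|=\Omega(1/\Gamma)$. As in Appendix A.1, the norm of the constant coefficient does not decrease during extraction. Each step therefore amplifies rounding errors by at most $(E\Gamma)^{O(1)}$, and $O(E\log(E\Gamma))$ bits suffice. The contraction reaches this precision in polynomially many iterations, so everything after the sweep takes polynomial time. ∎
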